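\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Adaptive Vertex Tests for POLICEd RL:\\ Exponentially Fewer Checks on Boxes at Any Fixed Margin Above $2\varepsilon$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
POLICEd RL certifies that a learned policy never violates an affine constraint of a black-box system by checking a repulsion inequality, with margin $2\eps$, at every vertex of a buffer. Here $\eps$ is a known bound on the distance from the dynamics to an affine model. The number of vertices is typically exponential in the dimension. Under the same assumption on the dynamics, we prove that with a margin $\lambda\eps$, $\lambda>2$, it suffices to check vertices chosen one at a time by a deterministic rule. When the constraint boundary is a box of dimension $k$ and $\lambda$ is fixed, the rule checks at most $2^{(2/\lambda+o(1))k}$ of its $2^k$ vertices. Any test whose points are fixed in advance needs all of them when $\lambda<4$. On a box with a budget of $N$ evaluations, $k^{1+\Omega(1)}\le N\le e^{o(k)}$, the rule works with $\lambda=(1+o(1))\sqrt{k/(2\ln(N/k))}$. This is optimal among deterministic tests, constant included, and fixed tests need asymptotically at least twice this margin. These bounds count black-box evaluations. For boxes and fixed $\lambda>2$, a simpler test with a weaker bound also saves an exponential factor in running time.
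\end{abstract}

\section{Introduction}

A policy produced by reinforcement learning (RL) can be used in a safety-critical task only if its closed loop provably avoids unsafe states. When the dynamics are a black box, such a proof has to rest on finitely many evaluations. Bouvier, Nagpal and Mehr~\cite{policed} gave a proof of this kind for an affine constraint. Their method, POLICEd RL, keeps the policy affine on a polytopic buffer adjacent to the constraint. Their main theorem states that, if the dynamics are within $\eps$ of an affine model on the buffer and the closed loop retreats from the constraint at speed at least $2\eps$ at \emph{every} vertex, then the constraint is never violated.

A box in dimension $n$ has $2^n$ vertices, and \cite{policed} lists this growth among the limitations of the method. A natural remedy is to require a larger margin $\lambda\eps$ and to fit an affine model on a well-chosen set of points. We will see that no such fixed set can omit even one vertex of the constraint boundary before $\lambda$ reaches $4$.

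In this paper we show that choosing the vertices adaptively removes this obstacle. We keep a list of affine models under which the policy might be unsafe, and we always check the vertex that is sure to refute the most of them. The difficulty is to prove that a good vertex exists whatever the list is. On a box, we do so by passing the most dangerous vertex $\sigma$ of a random model through a noisy channel with feedback. The channel returns two vertices $X$ and $Y$ which reveal little about the model, although $Y+(K-1)X$ is an unbiased estimate of $\sigma$, for a parameter $K$ close to $\lambda-1$. Moreover $X$ is exactly uniform, so the unknown nonlinearity cancels on average between $X$ and $-X$.

Our contributions are the following. All of them assume that $\eps$ is known and that evaluations are exact, and all lower bounds concern deterministic tests. The integer $k$ is the dimension of the constraint boundary, usually $n-1$.
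\begin{enumerate}
\item For every polytope and every $\lambda>2$, the safety conclusion of \cite{policed} holds as soon as the repulsion inequality with margin $\lambda\eps$ holds at the vertices that our rule selects. For $0<\eta\le\min\{1,\lambda/2-1\}$, their number is at most $O(k^2\ln(2k/\eta))$ times the worst-case cost of the best test for the margin $\lambda\eps/(1+\eta)$ (Theorem~\ref{thm:main}).
\item For a box and fixed $\lambda>2$, this number is at most $e^{k\Phi(\lambda-1)+o(k)}\le 2^{(2/\lambda+o(1))k}$, with an explicit function $\Phi$ (Theorem~\ref{thm:box}). The exponent agrees to first order with a lower bound for all tests, both as $\lambda\downarrow2$ and as $\lambda\to\infty$. A gap remains in between, as shown in Table~\ref{tab:exp}.
\item For a box and a budget $k^{1+\Omega(1)}\le N\le e^{o(k)}$, we determine the least possible margin up to a factor $1+o(1)$, and we show that fixed tests lose a factor of at least $2-o(1)$ (Corollary~\ref{cor:sharp}).
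\end{enumerate}
Some increase of the margin is unavoidable: at $\lambda=2$ no test can skip a vertex of the boundary in the worst case (Theorem~\ref{thm:lower}).

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
Margin & $2.5\,\eps$ & $3\,\eps$ & $5\,\eps$ & $10\,\eps$\\
\midrule
All vertices \cite{policed} & $1$ & $1$ & $1$ & $1$\\
Any fixed test (lower bound) & $1$ & $1$ & $0.350$ & $0.0456$\\
\textbf{Algorithm~\ref{alg:main} (upper bound)} & $\mathbf{0.397}$ & $\mathbf{0.240}$ & $\mathbf{0.0488}$ & $\mathbf{0.0090}$\\
Any test (lower bound) & $0.350$ & $0.189$ & $0.0456$ & $0.0089$\\
\bottomrule
\end{tabular}
\caption{An entry $x$ stands for $2^{(x+o(1))k}$ evaluations on a box of dimension $k$. The entries are rounded numerical values of the formulas in Theorems~\ref{thm:box} and~\ref{thm:lower}.}
\label{tab:exp}
\end{table}

Section~\ref{sec:related} surveys related works and Section~\ref{sec:prior} recalls the theorem that we improve. Section~\ref{sec:framework} formulates the problem. Section~\ref{sec:main} contains the upper and lower bounds. Section~\ref{sec:impl} addresses running time, and Section~\ref{sec:conclusion} concludes.

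\textit{Notation:} The vertex set of a polytope $\mathcal P$ is $\V(\mathcal P)$, and $\|\cdot\|$ is the Euclidean norm. A \emph{box} is an injective affine image of $[-1,1]^k$, and we identify it with that cube. For $x\in[-1,1]$ let
\[
I(x):=\tfrac{1+x}{2}\ln(1+x)+\tfrac{1-x}{2}\ln(1-x)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}.
\]
A random sign of mean $x$ has entropy $\ln2-I(x)$. The series and $I(1)=\ln 2$ give $x^2/2\le I(x)\le x^2/2+x^4/5\le x^2$.

\section{Related works}\label{sec:related}

\subsection{Hard constraints on learned policies}

POLICEd RL uses the POLICE construction \cite{police} to make a network affine on a prescribed polytope. Its safety theorem was extended to constraints of high relative degree in \cite{highdeg}, again with a check at every vertex. Later architectures handle several regions \cite{mpolice} or input-dependent affine constraints on the output \cite{hardnet,caffnet}. They concern the network, whereas we study how often the unknown system has to be evaluated. The certificates of \cite{monotone} use few simulator calls but require a monotone system, which we do not assume.

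\subsection{Querying nearly affine functions}

A function on the cube that is within $\eps$ of an affine one can be learned to uniform error $O(\eps\sqrt k)$ from fixed queries \cite{modularity}, and $O(k)$ of them suffice \cite{revisited}. Polynomially many queries can improve this error by at most a logarithmic factor \cite{modularity}. On any polytope, the optimal designs of Lattimore, Szepesv\'ari and Weisz \cite{lsw} give error $O(\eps\sqrt k)$ from $O(k\ln\ln k)$ queries, while error $O(\eps)$ can require exponentially many \cite{du,lsw}. For general budgets, \cite{lsw} relates the estimation error to norming sets, defined in Section~\ref{sec:lower}, and bounds the cost of maximization by that of estimation. Small norming sets come from polytope approximation \cite{barvinok}. On the cube, the function $I$ also governs the convex hull of random vertices \cite{dfm}.

Combining these results with \cite{policed} gives the strongest earlier tests that we know of. They use points fixed in advance, so the second row of Table~\ref{tab:exp} bounds all of them.

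\subsection{The benefit of adaptivity}

For computing a maximum over a convex symmetric class of functions, Wasilkowski \cite{wasilkowski} and Novak \cite{novak} showed that adaptivity reduces the deterministic error by at most a factor of two; see also \cite[Proposition 2.2]{krieg}. Our adaptive lower bound uses their argument of running the test on a constant function. Our main new result is the upper bound for boxes, which shows that the whole factor of two can be gained asymptotically. Since the cost is exponential in $k/\lambda^2$, this factor divides the exponent by about four for large $\lambda$.

Several tools are borrowed. Greedy elimination, and its comparison with an optimal strategy, follow the halving method of query learning \cite{hegedus}, used for maximization in \cite{haystack}. Adjusting a channel to the current posterior, so that its outputs have a prescribed law, is the principle of posterior matching \cite{horstein,shayevitz}. One of our counting bounds is Maurey's empirical method, as in \cite{carl}.

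\section{Prior Work}\label{sec:prior}

The setting of \cite{policed} is a system $\dot s=f(s,a)$ with $f$ continuous. The state lies in a compact convex polytope $\mathcal S\subset\mathbb R^n$ and the action in a compact convex set $\mathcal A$. The constraint is $Cs\le d$, where $C$ is a nonzero row vector. A continuous policy $\mu_\theta:\mathcal S\to\mathcal A$ is affine on the buffer $\mathcal B:=\{s\in\mathcal S: d-r\le Cs\le d\}$, where $r>0$. A number $\eps$ is an \emph{approximation measure} if there are $A$, $B$, $c$, which need not be known, such that
\begin{equation}\label{eq:approx}
|Cf(s,a)-C(As+Ba+c)|\le\eps\qquad\text{on }\mathcal B\times\mathcal A.
\end{equation}
We call the policy \emph{safe} if every closed-loop solution $s:[0,T]\to\mathcal S$ with $Cs(0)<d$ satisfies $Cs(t)<d$ on $[0,T]$. Theorem 1 of \cite{policed} states that the policy is safe if $Cf(v,\mu_\theta(v))\le-2\eps$ for all $v\in\V(\mathcal B)$.

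\section{Framework}\label{sec:framework}

We keep this setting, with a known $\eps>0$. Define the constraint boundary and the outward speed by
\[
\F:=\{s\in\mathcal S:Cs=d\},\qquad g(s):=Cf\big(s,\mu_\theta(s)\big).
\]
The polytope $\F$ is a face of $\mathcal B$, so $\V(\F)\subseteq\V(\mathcal B)$. We assume $k:=\dim\F\ge1$. By a classical argument, only the sign of $g$ on $\F$ matters.

\begin{lemma}\label{lem:safe}
If $g<0$ on $\F$, then the policy is safe.
\end{lemma}
\begin{proof}
Otherwise some solution starting with $Cs(0)<d$ has a first time $t_1>0$ at which $Cs(t_1)=d$. Since $Cs(t)<d$ for $t<t_1$, we get $g(s(t_1))=C\dot s(t_1)\ge0$ with $s(t_1)\in\F$.
\end{proof}

Let $\mathcal G_\eps$ be the set of continuous functions on $\F$ that are uniformly within $\eps$ of an affine function. By \eqref{eq:approx}, $g\in\mathcal G_\eps$, with the unknown affine model $\ell^*(s):=C(As+B\mu_\theta(s)+c)$. This is the only consequence of \eqref{eq:approx} that our upper bounds use. For $\lambda\ge2$, the \emph{repulsion condition} at a vertex $v$ is
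\begin{equation}\label{eq:rep}
g(v)\le-\lambda\eps.
\end{equation}

\begin{definition}
A \emph{$\lambda$-test} is a deterministic procedure that evaluates an unknown $g\in\mathcal G_\eps$ at finitely many points of $\F$ and then accepts or rejects. It must accept if \eqref{eq:rep} holds on all of $\V(\F)$, and it must reject if $\max_\F g>0$. It is \emph{fixed} if its points do not depend on the values observed. The least worst-case number of evaluations is denoted by $N^*(\lambda)$ for $\lambda$-tests and by $N^*_{\rm fix}(\lambda)$ for fixed ones.
\end{definition}

By scaling, these numbers do not depend on $\eps$. The argument of \cite{policed} gives $1\le N^*(\lambda)\le N^*_{\rm fix}(\lambda)\le|\V(\F)|$.

\begin{problem}\label{prob}
Given $\F$ and $\lambda>2$, find a $\lambda$-test whose acceptance implies safety and whose number of evaluations is as small as possible.
\end{problem}

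\begin{remark}
The definition reflects the control problem. Let $\mathcal S=\mathcal P\times[d-r,d+r]$ for a polytope $\mathcal P$, let $Cs=s_n$, and identify $\F$ with $\mathcal P$. For any $g\in\mathcal G_\eps$, consider
\[
f(s,a)=\big(0,\dots,0,\ g(s_1,\dots,s_{n-1})+a_1-[\mu_\theta(s)]_1\big).
\]
This system satisfies \eqref{eq:approx}, its outward speed is $g$, and one evaluation of $f$ anywhere amounts to one evaluation of $g$. If $g(x)>0$, the trajectory from $(x,d-r)$ violates the constraint. Our lower bounds therefore also hold for procedures that evaluate $f$ at arbitrary states and actions.
\end{remark}

We will often use the following \emph{interpolation property}, a consequence of the Tietze extension theorem. If values prescribed on a finite subset of $\F$ are within $\eps$ of an affine function $\ell$, then some continuous function takes these values and is within $\eps$ of $\ell$ on all of $\F$.

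\section{Adaptive Verification of Hard Constraints}\label{sec:main}

We first give the test and prove its guarantee on an arbitrary polytope. We then bound its cost on a box, and finally prove the lower bounds.

\subsection{Guaranteed safety from selected vertices}

Choose $\eta>0$ such that $\nu:=\lambda/(1+\eta)\ge2$, and set
\[
\bar\eps:=(1+\eta)\eps,\qquad \Gamma:=(k+1)\ln\Big(1+\frac{2(k+1)}{\eta}\Big).
\]
Note that $\lambda\eps=\nu\bar\eps$. Let $w_0,\dots,w_k$ be vertices of $\F$ spanning a simplex of the largest possible volume. The barycentric coordinates of any other vertex are, up to sign, ratios of volumes, and hence lie in $[-1,1]$. Every affine $\ell$ therefore satisfies
\begin{equation}\label{eq:simplex}
\max_\F|\ell|\le(k+1)\max_j|\ell(w_j)|.
\end{equation}

\begin{algorithm}[ht]
\caption{Adaptive vertex test}\label{alg:main}
\begin{algorithmic}[1]
\Require Polytope $\F$, numbers $\eps$, $\lambda$, $\eta$, black-box access to $g$
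\State Evaluate $g$ at $w_0,\dots,w_k$ and \textbf{reject} if \eqref{eq:rep} fails at one of them
\State Let $\cH$ be the set of affine functions $\ell$ with $\max_\F\ell>-\bar\eps$ and $\ell(w_j)-g(w_j)\in[-\eps,\eps]\cap\frac{\eta\eps}{k+1}\mathbb Z$ for all $j$
\While{$\cH\ne\emptyset$}
\State Choose $v\in\V(\F)$ minimizing $\displaystyle\max_{y\le-\lambda\eps}\big|\{\ell\in\cH:|\ell(v)-y|\le\bar\eps\}\big|$
\State Evaluate $g(v)$ and \textbf{reject} if \eqref{eq:rep} fails
\State Remove from $\cH$ every $\ell$ with $|\ell(v)-g(v)|>\bar\eps$
\EndWhile
\State \textbf{accept}
\end{algorithmic}
\end{algorithm}

The list $\cH$ starts with at most $e^\Gamma$ members. The next definition, written in units where $\bar\eps=1$, measures how fast it shrinks.

\begin{definition}\label{def:rate}
An affine function $\ell$ is \emph{dangerous} if $\max_\F\ell>-1$. Given $h:\V(\F)\to(-\infty,-\nu]$, it \emph{fails} at a vertex $v$ if $|\ell(v)-h(v)|>1$. A number $p\in(0,1]$ is a \emph{progress rate} if, for every such $h$ and every finite nonempty set $\cH$ of dangerous functions, there is a vertex at which at least $p|\cH|$ members of $\cH$ fail.
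\end{definition}

\begin{lemma}\label{lem:rate}
Algorithm~\ref{alg:main} never evaluates a vertex twice. If $p$ is a progress rate, it makes at most $k+2+\Gamma/p$ evaluations.
\end{lemma}
\begin{proof}
Take $\bar\eps=1$. If the vertex $v$ maximizes some $\ell\in\cH$, then $\ell(v)-y>\nu-1\ge1$ for all $y\le-\nu$. The minimum in line 4 is thus less than $|\cH|$. At a vertex already evaluated, the choice $y=g(v)$ gives the count $|\cH|$, so that vertex is not selected.

In a given round, let $h(v)$ be a value of $y$ attaining the maximum in line 4. Definition~\ref{def:rate} applied to this $h$ shows that the round either rejects or leaves at most $(1-p)|\cH|$ members. After $j$ rounds at most $e^{\Gamma-pj}$ members remain, so there are at most $1+\Gamma/p$ rounds.
\end{proof}

We can now state the safety theorem.

\begin{theorem}\label{thm:main}
Let $\F$ be any polytope, $g\in\mathcal G_\eps$, $\lambda>2$ and $0<\eta\le\lambda/2-1$. If repulsion condition \eqref{eq:rep} holds at the vertices selected by Algorithm~\ref{alg:main}, then $g<0$ on $\F$ and the policy is safe. In particular, Algorithm~\ref{alg:main} is a $\lambda$-test. The number of vertices that it selects is at most
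\[
\min\Big\{|\V(\F)|,\ (k+2)\Big(1+\Gamma\,N^*\big(\tfrac{\lambda}{1+\eta}\big)\Big)\Big\}.
\]
\end{theorem}
\begin{proof}
The idea is that a rounded copy of the true model can never be removed from the list, and that a list which resists every vertex would also defeat every other test.

Round each $\ell^*(w_j)-g(w_j)$ toward zero to a multiple of $\eta\eps/(k+1)$, and let $\ell$ be the corresponding affine function. By \eqref{eq:simplex}, $|\ell-\ell^*|<\eta\eps$, and so $|\ell-g|<\bar\eps$ on $\F$. If $g(s)\ge0$ for some $s\in\F$, then $\ell(s)>-\bar\eps$. In that case $\ell$ enters $\cH$ and is never removed, and the algorithm cannot accept. By Lemma~\ref{lem:rate} it terminates, and it rejects only when \eqref{eq:rep} fails at a selected vertex. With Lemma~\ref{lem:safe}, this proves the first two claims.

For the count, it suffices by Lemma~\ref{lem:rate} to show that $p:=1/((k+2)N^*(\nu))$ is a progress rate. Suppose that, for some $h$ and $\cH$, fewer than $p|\cH|$ members fail at each vertex. For any $k+2$ or fewer vertices, some member then fails at none of them. The sets $\{\ell:|\ell(v)-h(v)|\le1\}$ are convex subsets of the $(k+1)$-dimensional space of affine functions. By Helly's theorem they have a common element $\ell_0$.

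Triangulate $\F$ without adding vertices, and extend $h$ affinely on each simplex. The extension is continuous and within $1$ of $\ell_0$, so $h\in\mathcal G_1$. An optimal $\nu$-test accepts $h$ after evaluating it on a set $\cZ$ of at most $N^*(\nu)$ points. These points lie in simplices that have at most $(k+1)N^*(\nu)$ vertices in total. Some $\ell\in\cH$ fails at none of these vertices, and therefore $|\ell-h|\le1$ on $\cZ$.

Let $v$ be a vertex maximizing $\ell$. Since $\ell(v)-h(v)>\nu-1\ge1$, we have $v\notin\cZ$. By interpolation, some function in $\mathcal G_1$ equals $h$ on $\cZ$ and equals $\ell(v)+1>0$ at $v$. The test accepts this function too, a contradiction.
\end{proof}

\begin{remark}
The proof that $g<0$ applies to any nearly affine function on any polytope. Run on $\mathcal B$, Algorithm~\ref{alg:main} can thus replace the vertex check in the discrete-time Corollary 1 of \cite{policed}. Run on the buffer of \cite{highdeg} with the function $\widetilde f_r(s;\mu_\theta)+\beta s_r$, in the notation of that paper, its acceptance gives the conclusion of \cite[Lemma 1]{highdeg}. That lemma is the step at which the theorem for high relative degree uses its vertex condition.
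\end{remark}

Theorem~\ref{thm:main} compares Algorithm~\ref{alg:main} with the best test, but it does not yet show that any vertex can be skipped. We now prove that on a box almost all of them can.

\subsection{Number of evaluations on a box}

We start with a channel acting on one sign. Fix $K>1$ and $b\in[-1,1]$. Given $\sigma\in\{\pm1\}$, we draw a pair of signs $(X,Y)$ according to
\begin{align}
\E[Y\mid\sigma]&=b+\frac{1+|b|}{K+|b|}(\sigma-b), & \E[X\mid\sigma,Y]&=\frac{Y-b}{1+|b|} &&\text{if }K\le3,\label{eq:small}\\
\E[X\mid\sigma]&=\frac{\sigma-b}{K-|b|}, & \E[Y\mid\sigma,X]&=b+(1-|b|)X &&\text{if }K>3.\label{eq:large}
\end{align}
All four right-hand sides lie in $[-1,1]$, so they define a law $P_b(\cdot\mid\sigma)$ on $\{\pm1\}^2$. In both cases $\E[X\mid\sigma]=(\sigma-b)/(K\pm|b|)$, and substitution gives
\begin{equation}\label{eq:channel}
\E[Y+(K-1)X\mid\sigma]=\sigma,\qquad \big|\E[X\mid\sigma]\big|\le\frac2{K-1},\qquad \E X=0\ \text{ if }\ \E\sigma=b.
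\end{equation}
When $\E\sigma=b$, let $\bar P_b$ be the law of $(X,Y)$ and let $J_K(b)$ be the mutual information between $\sigma$ and $(X,Y)$. The function $J_K$ is even. The second sign drawn depends on $\sigma$ only through the first, so for $b\ge0$,
\[
J_K(b)=\begin{cases}
\frac{1+b}2\,I\Big(\frac{1+Kb}{K+b}\Big)+\frac{1-b}2\,I\Big(\frac{1-(K-2)b}{K+b}\Big)-I(b), & K\le3,\\[2mm]
\frac{1+b}2\,I\Big(\frac{1-b}{K-b}\Big)+\frac{1-b}2\,I\Big(\frac{1+b}{K-b}\Big), & K>3.
\end{cases}
\]
Our exponent is
\[
\Phi(K):=\max_{0\le b\le1}J_K(b).
\]
It is continuous on $(1,3]$ and on $(3,\infty)$, and hence left-continuous everywhere.

\begin{lemma}\label{lem:phi}
\textup{(a)} For $K>3$, $\Phi(K)\le\frac1{2(K^2-1)}\big(1+\frac2{(K-1)^2}\big)$.

\noindent\textup{(b)} For all $K>1$, $\Phi(K)\le\frac{2\ln2}{K+1}$.

\noindent\textup{(c)} As $K\to\infty$, $\Phi(K)=(1+O(K^{-2}))\,I(1/K)$. As $K\downarrow1$, $\ln2-\Phi(K)\sim\ln2-I(1/K)$.
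\end{lemma}
\begin{proof}
(a) Here $J_K(b)=\E I(\xi)$ with $\xi=(\sigma-b)/(K-b)$. We have $\E\xi^2=(1-b^2)/(K-b)^2\le1/(K^2-1)$, because $(K-b)^2-(K^2-1)(1-b^2)=(Kb-1)^2$. Now use $I(\xi)\le\frac12\xi^2(1+\frac25\xi^2)$ and $|\xi|\le2/(K-1)$.

(b) For $K>3$, part (a) gives $\Phi(K)\le3/(8(K+1))$. For $K\le3$, let $\rho=(1+b)/(K+b)\le2/(K+1)$. By convexity, $I(\rho\sigma+(1-\rho)b)\le\rho\ln2+I(b)$, and so $J_K(b)\le\rho\ln2$.

(c) The first claim follows from (a) and $\Phi(K)\ge J_K(0)=I(1/K)\ge1/(2K^2)$. For the second, let $H(x):=\ln2-I(1-2x)$ be the binary entropy. For $K\le3$,
\[
\ln2-J_K(b)=I(b)+\tfrac{1+b}2H\Big(\tfrac{(K-1)(1-b)}{2(K+b)}\Big)+\tfrac{1-b}2H\Big(\tfrac{(K-1)(1+b)}{2(K+b)}\Big).
\]
At $b=0$ this equals $H(\frac{K-1}{2K})=\ln2-I(1/K)$, which tends to $0$. A minimizing $b$ therefore has $I(b)\to0$, so $b\to0$. Since $H(x)\sim x\ln(1/x)$ as $x\downarrow0$, the last two terms then sum to $(1+o(1))H(\frac{K-1}{2K})$. The minimum lies between this sum and the value at $b=0$.
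\end{proof}

The following bounds are our central result.

\begin{theorem}\label{thm:box}
Let $\F$ be a box of dimension $k$, and let $N_{\rm alg}$ be the largest number of vertices that Algorithm~\ref{alg:main} selects for any $g\in\mathcal G_\eps$.
\begin{enumerate}
\item[(a)] For fixed $\lambda>2$ and $\eta=1/k$, as $k\to\infty$,
\[
N_{\rm alg}\le e^{k\Phi(\lambda-1)+o(k)}\le2^{(2/\lambda+o(1))k}.
\]
\item[(b)] For every $\gamma>0$ there are $\eta$, $\lambda_\gamma$ and $c_\gamma$, depending only on $\gamma$, such that for all $k\ge1$ and $\lambda\ge\lambda_\gamma$,
\[
N_{\rm alg}\le c_\gamma\,k\ln(2k)\,\exp\Big(\frac{(1+\gamma)k}{2\lambda^2}\Big).
\]
\end{enumerate}
\end{theorem}

To prove it, we extend the channel to vectors of signs. The coordinates of the input may be arbitrarily dependent, so we adjust $b$ at each step using the earlier outputs. Set
\[
\omega:=5\sqrt k\,\ln(4k+4)\quad\text{if }K\le3,\qquad \omega:=12\sqrt k/K\quad\text{if }K>3.
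\]

\begin{lemma}\label{lem:coupling}
Let $K>1$ and let $\sigma$ be a random element of $\{\pm1\}^k$ with any law. One can draw from $\sigma$ a sequence $M=(M_1,\dots,M_k)$ of pairs of signs $M_i=(X_i,Y_i)$, and find a probability distribution $Q$ on such sequences, with the following properties.
\begin{enumerate}
\item[(a)] The vector $X$ is uniform on $\{\pm1\}^k$.
\item[(b)] $\E[Y+(K-1)X\mid\sigma]=\sigma$.
\item[(c)] The means $\xi_i:=\E[X_i\mid\sigma,M_{<i}]$ satisfy $|\xi_i|\le2/(K-1)$.
\item[(d)] The variable $\Lambda:=\ln\big(\Prob(M\mid\sigma)/Q(M)\big)$ satisfies $\Prob\big(\Lambda>k\Phi(K)+1+z\omega\big)\le z^{-2}$ for all $z>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $i=1,\dots,k$ in turn, let $b_i:=\E[\sigma_i\mid M_{<i}]$, with $b_i:=0$ on histories of probability zero. Conditionally on $(\sigma,M_{<i})$, draw $M_i$ from $P_{b_i}(\cdot\mid\sigma_i)$. Put $Z_i:=Y_i+(K-1)X_i$, so that $|Z_i|\le K$. By \eqref{eq:channel}, property (c) holds and
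\begin{equation}\label{eq:mart}
\E[X_i\mid M_{<i}]=0,\qquad \E[Z_i\mid\sigma,M_{<i}]=\sigma_i,\qquad \E[Z_i\mid M_{<i}]=b_i.
\end{equation}
The first identity gives (a) and the second gives (b).

To prove (d), define laws on $\{\pm1\}^2$ by
\[
q_b:=\frac{k\bar P_b+1/4}{k+1}\quad\text{if }K\le3,\qquad q_b:=\bar P_b\quad\text{if }K>3.
\]
Let $Q(m):=\prod_iq_{b_i}(m_i)$, where $b_i$ is evaluated on the history $m_{<i}$. This is a probability distribution, and $\Lambda=\sum_i\iota_i$ with $\iota_i:=\ln\big(P_{b_i}(M_i\mid\sigma_i)/q_{b_i}(M_i)\big)$.

Let $\kappa_b(\pm1)\ge0$ be the relative entropy of $P_b(\cdot\mid\pm1)$ with respect to $q_b$. Then
\[
\E[\iota_i\mid\sigma,M_{<i}]=\kappa_{b_i}(\sigma_i)=\bar\kappa(b_i)+\zeta(b_i)(\sigma_i-b_i),
\]
where $\zeta(b):=\frac12(\kappa_b(1)-\kappa_b(-1))$ and $\bar\kappa(b):=\frac{1+b}2\kappa_b(1)+\frac{1-b}2\kappa_b(-1)$. Since $q_b\ge\frac k{k+1}\bar P_b$, we have $\bar\kappa(b)\le J_K(b)+1/k$. Inserting $Z_i$ between $\sigma_i$ and $b_i$ gives
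\begin{equation}\label{eq:three}
\Lambda\le k\Phi(K)+1+\sum_i\big(\iota_i-\kappa_{b_i}(\sigma_i)\big)+\sum_i\zeta(b_i)(\sigma_i-Z_i)+\sum_i\zeta(b_i)(Z_i-b_i).
\end{equation}
By \eqref{eq:mart}, the first two sums are martingales for the filtration generated by $(\sigma,M_{\le i})$. The third is a martingale for the filtration generated by $M_{\le i}$ alone. Suppose that $\operatorname{Var}(\iota_i\mid\sigma,M_{<i})\le\tau^2$ and that $\kappa_b(\pm1)\le\kappa$ for all $b$, so that $|\zeta|\le\kappa/2$. By orthogonality of martingale increments, the total of the three sums has $L^2$ norm at most $\sqrt k\,(\tau+K\kappa)$.

If $K>3$, then $\iota_i=\ln(1+\xi_iX_i)$ with $|\xi_i|\le2/(K-1)\le3/K$. Its conditional mean is $I(\xi_i)\le\xi_i^2$. Its conditional variance is $(1-\xi_i^2)\operatorname{artanh}^2\xi_i\le\xi_i^2$, because $|x|\le|\sinh x|$. We may thus take $\tau=3/K$ and $\kappa=9/K^2$.

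If $K\le3$, then $q_b\ge1/(4k+4)$, so we may take $\kappa=\ln(4k+4)$. Any law $P$ on four points satisfies $\sum P\ln^2P\le16/e^2<\kappa^2$. The triangle inequality in $L^2$ then allows $\tau=2\kappa$.

In both cases $\sqrt k\,(\tau+K\kappa)\le\omega$, and (d) follows from \eqref{eq:three} and Chebyshev's inequality.
\end{proof}

The next step converts Lemma~\ref{lem:coupling} into a progress rate.

\begin{proposition}\label{prop:rate}
Let $\F=[-1,1]^k$. Suppose that $K>1$ and $\delta\in(0,1)$ satisfy
\begin{equation}\label{eq:condition}
(1-\delta)(\nu-2)>(K-1)(1+3\sqrt\delta)+6\delta\sqrt k,
\end{equation}
and let $\Theta:=k\Phi(K)+1+\omega\sqrt{2/\delta}$. Then $p:=\delta e^{-\Theta}/100$ is a progress rate.
\end{proposition}
\begin{proof}
Suppose that, for some $h$ and $\cH$ as in Definition~\ref{def:rate}, fewer than $p|\cH|$ members fail at each vertex. We will show that a random member $\ell$ rarely fails at $X$, $-X$ or $Y$. Agreement with $h$ at $Y$ forces $\ell$ to drop by at least $\nu-2$ between its maximum and $Y$. Agreement at $\pm X$ limits the average drop to about $K-1$.

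\emph{Step 1: the slopes are close.} Let $\cH'$ consist of the members that fail on a fraction at most $2p$ of the vertices. By Markov's inequality $|\cH'|\ge|\cH|/2$, so at each vertex a fraction less than $2p$ of $\cH'$ fails. Fix $\ell_0\in\cH'$, with gradient $\alpha_0$. Let $\ell\in\cH'$ have gradient $\alpha$, and put $u:=\alpha-\alpha_0$.

For a uniform vertex $x$, with probability at least $1-8p>11/12$, neither $\ell$ nor $\ell_0$ fails at $x$ or $-x$. In that case $|\ell-\ell_0|\le2$ at both points, and so $|\ip ux|\le2$. On the other hand, $\E\ip ux^2=\|u\|^2$ and $\E\ip ux^4\le3\|u\|^4$. By the Paley--Zygmund inequality, $\ip ux^2\ge\|u\|^2/2$ with probability at least $1/12$. The two events intersect, whence $\|u\|\le\sqrt8<3$.

\emph{Step 2: failures are rare.} Draw $\ell$ uniformly from $\cH'$ and let $\sigma$ be a vertex maximizing it, with ties broken by a fixed rule. Draw $M=(X,Y)$ from $\sigma$ as in Lemma~\ref{lem:coupling}, so that $M$ depends on $\ell$ only through $\sigma$. Let $\mathcal E_1$ be the event that $\ell$ fails at $X$, $-X$ or $Y$. Where $\Lambda\le\Theta$ we have $\Prob(M\mid\ell)\le e^\Theta Q(M)$. Hence, by Lemma~\ref{lem:coupling}(d),
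\[
\Prob(\mathcal E_1)\le\Prob(\Lambda>\Theta)+e^\Theta\sum_{(x,y)}Q(x,y)\,\Prob(\ell\text{ fails at }x,\,-x\text{ or }y)\le\frac\delta2+6pe^\Theta.
\]
Since $X$ is uniform, the event $\mathcal E_2$ that $\ell_0$ fails at $X$ or $-X$ has probability at most $4p$. Thus $\mathcal E:=\mathcal E_1\cup\mathcal E_2$ has probability at most $\delta/2+10pe^\Theta\le\delta$.

\emph{Step 3: a lower bound on the drop.} We always have $\ell(\sigma)\ge\ell(Y)$. Outside $\mathcal E$ we have $\ell(Y)\le h(Y)+1\le1-\nu$, while $\ell(\sigma)>-1$. By Lemma~\ref{lem:coupling}(b),
\begin{equation}\label{eq:drop}
(K-1)\,\E\ip\alpha X=\E\ip\alpha{\sigma-Y}=\E[\ell(\sigma)-\ell(Y)]\ge(1-\delta)(\nu-2).
\end{equation}

\emph{Step 4: an upper bound on the drop.} Let $\psi(x)$ be the point of $[-1,1]$ nearest to $h(x)-\ell_0(x)$, and define
\[
W:=\ip uX-\tfrac12\big(\psi(X)-\psi(-X)\big).
\]
The vector $X$ is uniform, and $\alpha_0$ and $\psi$ are deterministic, so $\E W=\E\ip\alpha X$. Outside $\mathcal E$,
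\[
W=\tfrac12\big((\ell-h)(X)-(\ell-h)(-X)\big)\le1.
\]
On $\mathcal E$ we use $W\le1+|\ip u{X-\xi}|+|\ip u\xi|$, where $\xi=(\xi_1,\dots,\xi_k)$. Given $\ell$, the variables $X_i-\xi_i$ are martingale increments of variance at most $1$. By Step 1, $\E\ip u{X-\xi}^2\le9$. Lemma~\ref{lem:coupling}(c) gives $|\ip u\xi|\le6\sqrt k/(K-1)$. By the Cauchy--Schwarz inequality,
\[
\E\ip\alpha X=\E W\le1+3\sqrt\delta+\frac{6\delta\sqrt k}{K-1}.
\]
Together with \eqref{eq:drop}, this contradicts \eqref{eq:condition}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:box}]
(a) Fix $K\in(1,\lambda-1)$ and take $\delta=k^{-2/3}$. The two sides of \eqref{eq:condition} tend to $\lambda-2$ and $K-1$, so the condition holds for large $k$. Proposition~\ref{prop:rate} gives a progress rate with $\ln(1/p)=k\Phi(K)+O(k^{5/6}\ln k)$. Since $\Gamma=O(k\ln k)$, Lemma~\ref{lem:rate} yields $\limsup k^{-1}\ln N_{\rm alg}\le\Phi(K)$. The algorithm does not depend on $K$, so we may let $K\uparrow\lambda-1$ and use left-continuity. The second inequality is Lemma~\ref{lem:phi}(b).

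(b) Define $\eta$ by $(1+\eta)^6=1+\gamma$, and set
\[
K:=\frac\lambda{(1+\eta)^2},\qquad L:=\frac k{\lambda^2},\qquad \delta:=\frac{\delta_0}{1+\sqrt L}.
\]
After division by $\lambda$, condition \eqref{eq:condition} follows from
\[
(1-\delta_0)\Big(\frac1{1+\eta}-\frac2\lambda\Big)>\frac{1+3\sqrt{\delta_0}}{(1+\eta)^2}+6\delta_0.
\]
This holds for a small $\delta_0>0$ and all $\lambda\ge\lambda_\gamma$, with $\delta_0$ and $\lambda_\gamma$ depending only on $\gamma$. After increasing $\lambda_\gamma$, we have $K>3$ and, by Lemma~\ref{lem:phi}(a), $k\Phi(K)\le(1+\eta)^5L/2$. Since $\omega=12(1+\eta)^2\sqrt L$, the other terms of $\ln(1/p)$ are $O_\gamma(1+L^{3/4})$, which is at most $\eta L/2+O_\gamma(1)$. Therefore $\ln(1/p)\le(1+\gamma)L/2+O_\gamma(1)$. Lemma~\ref{lem:rate} concludes the proof, because $\Gamma=O_\gamma(k\ln(2k))$.
\end{proof}

\subsection{Necessary conditions}\label{sec:lower}

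To complete our answer to Problem~\ref{prob}, we ask how many evaluations any test needs. A finite set $\cZ\subset\F$ is \emph{$K$-norming} if every affine $\phi$ with $|\phi|\le1$ on $\cZ$ satisfies $\phi\le K$ on $\F$. For $K\ge1$, define the nonincreasing function
\[
\Psi(K):=\max\Big\{\frac12e^{kI(1/K)},\ \max_{j\in\{1,2,\dots\}}\frac j2\Big(\exp\Big(\frac k{2(K^2+j)}-1\Big)-1\Big)\Big\}.
\]
The next lemma uses standard counting arguments. We include them because their constants matter here.

\begin{lemma}\label{lem:norming}
Every $K$-norming subset $\cZ$ of $[-1,1]^k$ has at least $\Psi(K)$ points.
\end{lemma}
\begin{proof}
For each vertex $\sigma$, the point $\sigma/K$ lies in the convex hull of $\cZ\cup-\cZ$. Otherwise a separating linear function, suitably scaled, would contradict the norming property. Hence some $z\in\cZ\cup-\cZ$ has $\ip\sigma z\ge k/K$. For fixed $z$ and uniform $\sigma$ we have $\E e^{\beta\ip\sigma z}\le(\cosh\beta)^k$, so by Chernoff's bound this event has probability at most $e^{-kI(1/K)}$. Thus $2|\cZ|\ge e^{kI(1/K)}$.

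Next fix $j$ and let $\beta:=jK/(K^2+j)$. Given $\sigma$, let $\bar z$ be the average of $j$ independent points of $\cZ\cup-\cZ$, each of mean $\sigma/K$. Then $\E\ip\sigma{\bar z}=k/K$ and $\E\|\bar z\|^2\le k/K^2+k/j$. Some value of $\bar z$ therefore satisfies
\[
\beta\ip\sigma{\bar z}-\frac{\beta^2}2\|\bar z\|^2\ge\frac{jk}{2(K^2+j)}.
\]
For fixed $\bar z$ and uniform $\sigma$, the exponential of the left side has mean at most $1$. By Markov's inequality, there must be at least $\exp(jk/(2(K^2+j)))$ possible averages. There are at most $\binom{2|\cZ|+j}j\le(e(1+2|\cZ|/j))^j$ of them, which gives the second bound.
\end{proof}

\begin{theorem}\label{thm:lower}
\textup{(a)} For every polytope $\F$, $N^*(2)=|\V(\F)|$, and $N^*_{\rm fix}(\lambda)=|\V(\F)|$ for $2\le\lambda<4$.

\noindent\textup{(b)} For a box, $N^*(\lambda)\ge\Psi(\lambda-1)$ for $\lambda\ge2$, and $N^*_{\rm fix}(\lambda)\ge\Psi(\lambda/2-1)$ for $\lambda\ge4$.
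\end{theorem}
\begin{proof}
Take $\eps=1$. A $\lambda$-test accepts the constant function $-\lambda$ after evaluating it on some set $\cZ$. Suppose that $\phi$ is affine, $|\phi|\le1$ on $\cZ$, and $\phi(v)>\lambda-1$ at some $v\in\F$. Then $v\notin\cZ$. By interpolation around $\phi-\lambda$, some function in $\mathcal G_1$ equals $-\lambda$ on $\cZ$ and $\phi(v)-\lambda+1>0$ at $v$. The test would accept it, which is forbidden. So $\cZ$ is $(\lambda-1)$-norming.

With Lemma~\ref{lem:norming}, this gives the first claim of (b). If a vertex $v$ is missing from $\cZ$, it can be strictly separated from $\cZ$, so some affine $\phi$ has $|\phi|\le1$ on $\cZ$ and $\phi(v)>1$. A $1$-norming set thus contains every vertex, which gives the first claim of (a).

Now let $\cZ$ be the set of points of a fixed test. Let $v\notin\cZ$ be a vertex, and let $\phi$ be affine with $|\phi|\le1$ on $\cZ$. Choose an affine $\ell$ with $\ell(v)=1-\lambda$ and $\ell\le-1-\lambda$ at all other vertices. By interpolation, there are continuous functions $g_1$ within $1$ of $\ell$ and $g_2$ within $1$ of $\ell+2\phi$ such that
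\[
g_1=g_2=\ell+\phi\ \text{ on }\cZ,\qquad g_1(v)=-\lambda,\qquad g_2(v)=2-\lambda+2\phi(v).
\]
The function $g_1$ satisfies \eqref{eq:rep} at every vertex, so the test accepts both functions. Hence $g_2(v)\le0$, that is, $\phi(v)\le\lambda/2-1$. The choice $\phi\equiv1$ shows that no vertex can be missing when $\lambda<4$. When $\lambda\ge4$, the same bound on $\phi$ holds trivially at the vertices in $\cZ$. So $\cZ$ is $(\lambda/2-1)$-norming, and Lemma~\ref{lem:norming} applies.
\end{proof}

For a box and fixed $\lambda>2$, Theorems~\ref{thm:box} and~\ref{thm:lower} give
\begin{equation}\label{eq:sandwich}
I\Big(\frac1{\lambda-1}\Big)-o(1)\le\frac{\ln N^*(\lambda)}k\le\Phi(\lambda-1)+o(1).
\end{equation}
By Lemma~\ref{lem:phi}(c), the two exponents agree to first order at both ends of the range of $\lambda$. For subexponential budgets the gap disappears.

\begin{cor}\label{cor:sharp}
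Let $\F$ be a box of dimension $k\to\infty$, and let $k^{1+c_0}\le N\le e^{o(k)}$ for a fixed $c_0>0$. Set
\[
\lambda_N:=\sqrt{\frac k{2\ln(N/k)}}.
\]
For every fixed $\gamma\in(0,1)$ and all large $k$, Algorithm~\ref{alg:main} with $\lambda=(1+\gamma)\lambda_N$ and a suitable $\eta$ makes at most $N$ evaluations, whereas
\[
N^*\big((1-\gamma)\lambda_N\big)>N\qquad\text{and}\qquad N^*_{\rm fix}\big(2(1-\gamma)\lambda_N\big)>N.
\]
\end{cor}
\begin{proof}
Let $T:=\ln(N/k)$. Then $T\ge c_0\ln k$ and $\lambda_N\to\infty$. Theorem~\ref{thm:box}(b) bounds the cost of the algorithm by $c_\gamma k\ln(2k)e^{T/(1+\gamma)}$, which is at most $ke^T=N$ for large $k$.

By Theorem~\ref{thm:lower}(b), the other two quantities are at least $\Psi(K)$ with $K=(1-\gamma)\lambda_N$. Take $j=\lfloor\gamma K^2\rfloor$, which is of order $k/T$. Then
\[
\frac k{2(K^2+j)}\ge\frac T{(1+\gamma)(1-\gamma)^2}\ge(1+\gamma)T.
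\]
So $\Psi(K)/N$ is at least a constant multiple of $e^{\gamma T}/T$, which tends to infinity.
\end{proof}

For example, with $k^2$ evaluations on a box, the least margin is $(1+o(1))\,\eps\sqrt{k/(2\ln k)}$.

\section{Implementation}\label{sec:impl}

Algorithm~\ref{alg:main} economizes on calls to the system, but a direct implementation stores up to $e^\Gamma$ models and scans all vertices. On a box, a local search obtains a weaker exponential saving without this overhead.

\begin{proposition}\label{prop:local}
Let $\F$ be a box. Fix $\lambda>2$ and integers $1\le i<j$ with $i/j>2/\lambda$, and let $R:=\sum_{l=0}^i\binom jl<2^j$. There is a $\lambda$-test, whose acceptance implies safety, that uses $k^{O(1)}R^{k/j}$ evaluations and arithmetic operations as $k\to\infty$.
\end{proposition}
\begin{proof}
Take $\eps=1$, $\rho:=i/j$ and $\gamma:=(\lambda\rho-2)/2>0$. Split the coordinates into blocks of length $j$, the last one possibly shorter. The \emph{neighbors} of a vertex are the vertices that differ from it in at most $i$ coordinates of each block. There are at most $R^{\lceil k/j\rceil}$ of them.

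Evaluate $g$ at $(1,\dots,1)$ and at the $k$ vertices obtained by changing one sign. Form $v$ by making all the changes that increased $g$. Then, as long as some neighbor $w$ of $v$ has $g(w)>g(v)+\gamma$, replace $v$ by $w$. Accept if and only if the final vertex satisfies \eqref{eq:rep}.

Let $\alpha$ be the gradient of $\ell^*$. The initial $v$ has the sign of $\alpha_l$ in every coordinate $l$ where $|\alpha_l|>1$. Thus $\max\ell^*-\ell^*(v)\le2k$ and $\max g-g(v)\le2k+2$. There are at most $(2k+2)/\gamma$ replacements, which gives the stated cost.

Now let $v$ be the final vertex and let $\sigma$ be a vertex maximizing $\ell^*$. In each block, padded to length $j$ if necessary, choose $i$ positions uniformly at random and copy $\sigma$ into $v$ at these positions. The result is a random neighbor of mean $(1-\rho)v+\rho\sigma$. Hence
\[
(1-\rho)\ell^*(v)+\rho\,\ell^*(\sigma)\le g(v)+\gamma+1.
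\]
Using $\ell^*(v)\ge g(v)-1$, we obtain $\max_\F g\le\ell^*(\sigma)+1\le g(v)+(2+\gamma)/\rho<g(v)+\lambda$. Acceptance therefore gives $g<0$ on $\F$, and Lemma~\ref{lem:safe} applies.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

\noindent\textbf{Summary.} Once the repulsion margin exceeds $2\eps$, the safety guarantee of POLICEd RL follows from checks at adaptively selected vertices, with no new assumption on the dynamics. On a box, these vertices form an exponentially small fraction of the total for every fixed $\lambda>2$. For budgets between $k^{1+\Omega(1)}$ and $e^{o(k)}$ on a box, the resulting margin is asymptotically optimal among deterministic tests.

\noindent\textbf{Limitations.} As in \cite{policed}, the guarantee needs a valid $\eps$ and covers trajectories while they remain in $\mathcal S$. A larger margin demands more control authority, and we do not show that training reaches it. The explicit bounds require $\F$ to be a box, as happens for a bound on one coordinate of a box-shaped state space. On other polytopes we prove only the comparison with the best test. Our sharpest bounds count evaluations and not running time, and we report no simulations.

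\noindent\textbf{Future Directions.} We do not know whether the lower bound in \eqref{eq:sandwich} is the exact exponent for every fixed $\lambda$. It also remains open whether the margin of Corollary~\ref{cor:sharp} can be attained in time polynomial in $N$.

\begin{thebibliography}{99}\small
\bibitem{monotone} A. Alavi, M. Zamani and S. Jafarpour. Scalable neural safety certification via monotonicity. arXiv:2611.11119, 2026.
\bibitem{haystack} K. Amin, M. Kearns and U. Syed. Bandits, query learning, and the haystack dimension. \emph{COLT}, 2011.
\bibitem{mpolice} M. Ataei, H. Cheong and A. Butscher. mPOLICE: Provable enforcement of multi-region affine constraints in deep neural networks. arXiv:2502.02434, 2025.
\bibitem{police} R. Balestriero and Y. LeCun. POLICE: Provably optimal linear constraint enforcement for deep neural networks. \emph{ICASSP}, 2023.
\bibitem{barvinok} A. Barvinok. Thrifty approximations of convex bodies by polytopes. \emph{Int. Math. Res. Not.}, 2014(16):4341--4356, 2014.
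\bibitem{policed} J.-B. Bouvier, K. Nagpal and N. Mehr. POLICEd RL: Learning closed-loop robot control policies with provable satisfaction of hard constraints. \emph{Robotics: Science and Systems}, 2024. arXiv:2403.13297.
\bibitem{highdeg} J.-B. Bouvier, K. Nagpal and N. Mehr. Learning to provably satisfy high relative degree constraints for black-box systems. arXiv:2407.20456, 2024.
\bibitem{carl} B. Carl. Inequalities of Bernstein--Jackson-type and the degree of compactness of operators in Banach spaces. \emph{Ann. Inst. Fourier}, 35, 1985.
\bibitem{modularity} F. Chierichetti, A. Das, A. Dasgupta and R. Kumar. Approximate modularity. \emph{FOCS}, 2015.
\bibitem{du} S. Du, S. Kakade, R. Wang and L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? \emph{ICLR}, 2020.
\bibitem{dfm} M. Dyer, Z. F\"uredi and C. McDiarmid. Volumes spanned by random points in the hypercube. \emph{Random Structures Algorithms}, 3, 1992.
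\bibitem{revisited} U. Feige, M. Feldman and I. Talgam-Cohen. Approximate modularity revisited. \emph{STOC}, 2017. arXiv:1612.02034.
\bibitem{hegedus} T. Heged\H{u}s. Generalized teaching dimensions and the query complexity of learning. \emph{COLT}, 1995.
\bibitem{horstein} M. Horstein. Sequential transmission using noiseless feedback. \emph{IEEE Trans. Inform. Theory}, 9, 1963.
\bibitem{krieg} D. Krieg. Randomized versus deterministic optimization for convex and symmetric input classes. arXiv:2611.37642, 2026.
\bibitem{lsw} T. Lattimore, C. Szepesv\'ari and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. \emph{ICML}, 2020. arXiv:1911.07676.
\bibitem{hardnet} Y. Min and N. Azizan. HardNet: Hard-constrained neural networks with universal approximation guarantees. arXiv:2410.10807, 2024.
\bibitem{novak} E. Novak. \emph{Deterministic and Stochastic Error Bounds in Numerical Analysis}. Lecture Notes in Mathematics 1349, Springer, 1988.
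\bibitem{shayevitz} O. Shayevitz and M. Feder. Optimal feedback communication via posterior matching. \emph{IEEE Trans. Inform. Theory}, 57, 2011.
\bibitem{wasilkowski} G. W. Wasilkowski. Some nonlinear problems are as easy as the approximation problem. \emph{Comput. Math. Appl.}, 10, 1984.
\bibitem{caffnet} Y. Zhao, J. Lee, J. Jeon and S. Z. Yong. CAffNet: Hard constraint-affine neural networks. arXiv:2605.24437, 2026.
\end{thebibliography}

\end{document}
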